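# Eliciting the Spread of a Mallows Model without Its Center Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many adaptively chosen pairwise comparisons are needed to learn the spread $\phi$ of a Mallows model on $M$ items when the center ranking is neither known nor wanted. Suppose that $\phi$ lies in a known compact subinterval of $(0,1)$, that the confidence is fixed, and that the accuracy $\epsilon$ satisfies $M^{-1/4}\log M\le\epsilon=o(1)$. We show that the optimal budget is of order $\sqrt{M\log M/\log\log M}$, and we determine its leading constant. At this scale, the optimal success probability tends to the probability that a Poisson variable is at least two. For merely detecting disagreement, it tends to the probability that the same variable is at least one.

## 1. Introduction

Before paying a crowd to rank a large catalogue, one may want to know how much its members disagree. In the Mallows model, disagreement is measured by a single number, the spread $\phi=e^{-\beta}$. Busa-Fekete, Hüllermeier & Szörényi (2014) estimate it within their MallowsKLD algorithm, which first sorts all $M$ items and then repeatedly compares two adjacent ones. Some search is unavoidable, since items far apart in the center ranking are almost never reversed. But how much?

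In this paper, we show that a vanishing fraction of the items suffices, and we find the exact asymptotic cost. Let $\beta$ lie in a known compact interval in $(0,\infty)$, and let the budget $T$ be such that
$$\frac{T^2\log\log M}{2\beta M\log_2M}\to\lambda\in(0,\infty).$$
The best probability of detecting disagreement then tends to $1-e^{-\lambda}$. With probability at least $1-(1+\lambda)e^{-\lambda}-o(1)$, one can estimate $\beta$ to within $M^{-1/4}\log M$. Outside a set of $\beta$ of vanishing measure, no learner improves on this probability, even if it only has to achieve error $o(1)$.

The Poisson variable behind these formulas counts the pairs found on which the population visibly disagrees. One such pair confounds the spread with the unknown rank distance of its items. Two pairs resolve the ambiguity, because rank distances are integers.

Sections 2–5 cover earlier work, notation, the problem and the model. Section 6 gives the algorithms and Section 7 the matching lower bounds. Section 8 concludes, and the appendix contains one technical proof.

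## 2. Related work

For fixed spread and confidence, the sorting stage of MallowsKLD takes $O(M\log^2M)$ comparisons. Finding only the top two items by noisy selection (Feige et al., 1994) reduces the cost of estimating the spread to $O(M+\epsilon^{-2})$. We know of no earlier bound that is sublinear in $M$.

Estimation of the spread from complete rankings was studied by Mukherjee (2016) and Busa-Fekete et al. (2019), while Lu & Boutilier (2011) fit the model to passively observed comparisons. In linear regression, it is known that the noise level can be much cheaper to estimate than the model (e.g., Kong & Valiant, 2018).

Technically, the closest work is that of Jacob (2007). He shows that $t\le n$ exact comparisons find two equal entries in a list of $n$ numbers with optimal probability $\Theta(t^2/(n^2\log t))$. The same $t^2/\log t$ trade-off underlies our search, and we claim no novelty for its order or for filtering a sample before sorting it. We need a version for consecutive pairs with a sharp constant and a strong tail bound (Proposition 6). The factor $\log\log M$ and the need for two pairs come from the Mallows noise. The appendix uses the lattice-point argument of Jarník (1926).

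## 3. Notation

We write $[n]=\{1,\dots,n\}$, $(n)_j=n(n-1)\cdots(n-j+1)$ and $\ell=\log\log M$. Logarithms are natural unless marked otherwise, and "w.h.p." means with probability $1-o(1)$ as $M\to\infty$.

A uniform $k$-subset $r_1<\dots<r_k$ of $[W]$ has *gaps* $G_i=r_{i+1}-r_i$ for $0\le i\le k$, where $r_0=0$ and $r_{k+1}=W+1$. They form a uniform composition of $W+1$ into $k+1$ positive parts and are therefore exchangeable. For $j\le k$ distinct indices,
$$\mathbb P(G_{i_1}=d_1,\dots,G_{i_j}=d_j)=\binom{W-\sum d_i}{k-j}\Big/\binom Wk\le (k/W)^j. \tag{1}$$
The bound is asymptotically an equality if $j$ is fixed, $k\to\infty$ and $k\sum d_i=o(W)$. We also use the method of moments: if $\mathbb E(Z)_j\to\lambda^j$ for every $j$, then $Z$ converges in law to $\mathrm{Poi}(\lambda)$.

## 4. Preference-based spread elicitation

In each step, the learner selects two items and observes their order in a fresh, independent ranking drawn from the model. It may be randomized and adaptive, and it makes at most $T$ comparisons on every run.

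Let $\mathbb P_\beta$ be the law of its observations when the center ranking is uniformly random. Since the learner can relabel the items at random, this is equivalent to considering the worst center. Under $\mathbb P_\infty$, the population is unanimous and all answers agree with the center. We consider two goals:

**DET:** For a fixed $\beta$, test $\mathbb P_\infty$ against $\mathbb P_\beta$ so that the two error probabilities sum to at most $\delta$.

**SPR:** Given $J=[\beta_0,\beta_1]$ with $0<\beta_0<\beta_1<\infty$, output $\hat\beta$ such that $\mathbb P_\beta(|\hat\beta-\beta|\le\epsilon)\ge1-\delta$ for all $\beta\in J$.

The interval $J$ is fixed, and implicit constants may depend on it. Up to Corollary 10, we assume that
$$\frac{T^2\ell}{2M\log_2M}\to\tau\in(0,\infty). \tag{2}$$
We put $S(\lambda)=1-(1+\lambda)e^{-\lambda}=\mathbb P(\mathrm{Poi}(\lambda)\ge2)$.

## 5. Mallows φ-model

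A ranking at Kendall distance $n$ from the center has probability proportional to $\phi^n$. Two items whose center ranks differ by $d$ appear in their center order with probability
$$\frac{d+1}{1-\phi^{d+1}}-\frac d{1-\phi^d}$$
(Mallows, 1957; Busa-Fekete et al., 2014, Theorem 2). The probability of an *error*, meaning the opposite order, is thus
$$q_d(\beta)=\frac{\phi^d\,\big(d(1-\phi)-\phi+\phi^{d+1}\big)}{(1-\phi^d)(1-\phi^{d+1})}. \tag{3}$$
Let $u_d=-\log q_d$, and define the following functions of $\beta$:
$$a=\frac1{e^\beta-1},\qquad w=\Big(\frac{\beta/2}{\sinh(\beta/2)}\Big)^2<1,\qquad \chi=\beta a+\log\frac{\beta}{1-e^{-\beta}}.$$
For large real $d$, put
$$F_d(\beta)=x-\log x+\chi(\beta),\qquad\text{where }x=\beta(d-a(\beta)).$$

**Lemma 1.** *Uniformly for $\beta$ in a compact subset of $(0,\infty)$:*

1. *$q_d\asymp de^{-\beta d}$ for all $d\ge1$.*
2. *For large $d$, both $u_d-F_d$ and its derivative in $\beta$ are $O(de^{-\beta d})$.*
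3. *$\chi'=(1-w)/\beta>0$ and $F_d'(\beta)=(x-w/x)/\beta=d+O(1)$.*

*Proof.* The bracket in the numerator of (3) equals $(1-\phi)\sum_{i=1}^d(1-\phi^i)$, which gives the first claim. Substitution shows that $F_d=\beta d-\log(d(1-\phi)-\phi)$, so the second claim also follows from (3). For the third, differentiate using $\beta^2a'=-w$ and $\partial x/\partial\beta=(x+w)/\beta$. ∎

## 6. Algorithms

### 6.1. Detecting disagreement (DET)

Algorithm 1 spends about half of its budget collecting items from a narrow range of ranks, and about half sorting them. With the small remainder, it probes consecutive items for disagreement. If it runs out of budget or items, it stops without flagging anything.

> **Algorithm 1** MallowsDET$(T)$
>
> Set $\kappa=\ell^{-1/2}$, $\rho=2/\log_2M$, $s=\lceil M^{1/4}\rceil$, $k=\lfloor(1-\kappa)T/\log_2M\rfloor$ and $R=\lceil(\log M)/\ell\rceil$.
>
> 1. Merge sort $s$ random items. Let $v$ be the one in position $\lceil\rho s\rceil$ from the top.
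> 2. In a fresh random order, compare the other $M-1$ items once each with $v$, stopping when $k$ of them have won.
> 3. Merge sort these $k$ items.
> 4. Compare each consecutive pair of the sorted list $R$ more times. *Flag* the pair if some outcome contradicts the list.

Lines 1–3 take every answer at face value.

**Lemma 2.** *Uniformly in $\beta\in J$ and in the center ranking:*

1. *W.h.p., at least $\kappa T/2$ comparisons remain unused.*
2. *The number of flagged pairs is asymptotically $\mathrm{Poi}(\tau/\beta)$.*
3. *W.h.p., every flagged pair has rank distance at most $3\ell/(2\beta)$.*
4. *For any deterministic $\mathcal B\subset\mathbb N^2$ of size $o(\ell^2)$, w.h.p. no two flagged pairs have distances $(d_1,d_2)\in\mathcal B$.*

*Proof.* Consider first the run with no budget cap and with exact answers in lines 1–3. Let $W$ be the number of items above $v$. By Chernoff bounds for sampling without replacement, w.h.p. $W=\rho M(1+O(M^{-1/9}))$ and line 2 takes $(k/\rho)(1+O(M^{-1/9}))$ comparisons.

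Note that $k/\rho\le(1-\kappa)T/2$. Since $k\le\sqrt M$, line 3 takes at most $k\lceil\log_2k\rceil\le(1-\kappa)T/2+k$ comparisons. Lines 1 and 4 cost $O(T/\ell)=o(\kappa T)$. This gives the first claim for the exact run.

Condition on such a $W$. The ranks of the winners form a uniform $k$-subset of $[W]$, and (2) yields
$$k^2/W=(\tau+o(1))/\ell. \tag{4}$$
We have $\sum_dq_d=O(1)$, and merge sort compares no pair twice. Hence the expected sums of the error probabilities in line 1, in the first $T$ steps of line 2, and in line 3 are $O(s^2/M)$, $O(T/M)$ and $O(k^2/W)$, respectively. All three vanish, so the actual run can be coupled to agree with the exact run w.h.p.

A consecutive pair with gap $d$ is flagged with probability $f_d=1-(1-q_d)^R$. Fix $\theta\in(0,1)$. By Lemma 1, $f_d\to1$ uniformly for $d\le(1-\theta)\ell/\beta$, while
$$\sum_{d>(1+\theta)\ell/\beta}f_d\le R\sum_{d>(1+\theta)\ell/\beta}q_d\to0.$$
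Together with (1) and (4), this proves the third claim.

It also shows that $\sum_df_d\sim\ell/\beta$, with distances $d=O(\ell)$ carrying asymptotically all of the sum. Flags are independent given the gaps. By (1) and (4), the $j$th factorial moment of their number therefore tends to $(\tau/\beta)^j$, which proves the second claim.

Finally, two distinct gaps take values in $\mathcal B$ with probability at most $|\mathcal B|(k^2/W)^2=o(1)$. ∎

**Theorem 3.** *Assume (2). The test that rejects unanimity when MallowsDET flags a pair never rejects under $\mathbb P_\infty$. For each fixed $\beta\in(0,\infty)$, it rejects under $\mathbb P_\beta$ with probability $1-e^{-\tau/\beta}+o(1)$.*

*Proof.* Exact answers produce no flags. The rest follows from Lemma 2. ∎

### 6.2. Estimating the spread (SPR)

A flagged pair lets us measure $u_d(\beta)$ accurately, but its distance $d$ is unknown. If the error probabilities were exactly $e^{-\beta d}$, such measurements could not separate $\beta$ from $\beta/2$ with all distances doubled. For the Mallows probabilities, two measurements almost always suffice.

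**Proposition 4.** *Let $X$ be a large integer and $0<\epsilon\le X^{-10}$. There is a map $\mathrm{Dec}:\mathbb R^2\to J$ with the following property. For every $\beta\in J$, all but $o(X^2)$ pairs $(d_1,d_2)\in[X]^2$ satisfy*
$$\max_{i=1,2}|z_i-u_{d_i}(\beta)|\le\epsilon/2\quad\Longrightarrow\quad|\mathrm{Dec}(z_1,z_2)-\beta|\le\epsilon .$$
*The $o(X^2)$ bound, as $X\to\infty$, is uniform in $\beta$ and $\epsilon$.*

The map is constructed in the appendix. We use it with $X=\lceil2\ell/\beta_0\rceil$ and $\epsilon=M^{-1/4}\log M$.

> **Algorithm 2** MallowsSPR$(T,J)$
>
> 1. Run MallowsDET$(T)$ and take the first two flagged pairs.
> 2. Compare each of them $\lceil\sqrt M\rceil$ more times. Let $\hat q_1,\hat q_2$ be the fractions of these outcomes that contradict the sorted list.
> 3. Return $\hat\beta=\mathrm{Dec}(-\log\hat q_1,-\log\hat q_2)$.
>
> If a step is undefined or would exceed the budget, return $\beta_0$.

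**Theorem 5.** *Assume (2). Uniformly in $\beta\in J$ and in the center ranking, MallowsSPR achieves $|\hat\beta-\beta|\le M^{-1/4}\log M$ with probability at least $S(\tau/\beta)-o(1)$.*

*Proof.* By Lemma 2, at least two pairs are flagged with probability $S(\tau/\beta)+o(1)$. W.h.p. the remaining budget suffices, because $\sqrt M=o(\kappa T)$.

By the last two claims of that lemma, except with probability $o(1)$, the distances of the two pairs lie in $[X]^2$, avoid the exceptional set of Proposition 4, and satisfy $q_{d_i}\gtrsim(\log M)^{-3/2}$. The relative standard deviation of $\hat q_i$ is then $O(M^{-1/4}(\log M)^{3/4})=o(\epsilon)$. Chebyshev's inequality and Proposition 4 complete the proof. ∎

## 7. Lower bounds

### 7.1. Comparing consecutive items

We first show that no search strategy beats the even split in Algorithm 1. The reason is that the comparisons which connect new items are essentially disjoint from those which locate items precisely.

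**Proposition 6.** *For every $\eta>0$ there is $c>0$ such that the following holds for all large $T$. Suppose a deterministic algorithm makes at most $T$ exact comparisons among $N=2T$ items in uniformly random order. Then the number $K$ of distinct compared pairs that are consecutive in this order satisfies*
$$\mathbb P(K>K^*)\le e^{-T^c},\qquad\text{where }K^*=(1+\eta)\frac{T}{8\log_2T}.$$

*Proof.* Generate the order from independent uniform keys in $[0,1]$. Fix a small $\alpha>0$ and divide $[0,1]$ into $B=\lceil(4e)^{1/\alpha}\rceil$ equal bins. A comparison is *local* if its two keys share a bin. It is a *merge* if it joins two components of the graph of earlier comparisons. Let $L$ and $m$ be the numbers of local comparisons and of merges.

*Step 1: few merges are local.* There are at most $2^T$ transcripts, each with at most $2^T$ sets of merges. Each such set is a forest, and a fixed forest with $j$ edges is entirely local with probability $B^{-j}$. Except with probability $4^TB^{-\alpha T}\le e^{-T}$, fewer than $\alpha T$ merges are therefore local, and then
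$$L+m\le(1+\alpha)T. \tag{5}$$

*Step 2: close pairs require local comparisons.* Call a pair *tight* if its keys differ by at most $\omega=T^{\alpha-1}$. Let $\nu$ be the largest number of edges in a forest of compared tight pairs. We claim that, except with probability $(T+1)^22^{-\alpha T}$,
$$(1-2\alpha)\,\nu\log_2T\le L+\alpha T. \tag{6}$$
Condition on the bins of all keys, and fix values $L,\nu$ violating (6), so that $\nu\ge\alpha T/\log_2T$. The bins determine all nonlocal answers. Hence at most $2^L$ possible transcripts have $L$ local comparisons, and each contains at most $(eT/\nu)^\nu$ forests with $\nu$ edges.

The keys remain independent, with densities at most $B$, so a fixed such forest is tight with probability at most $(2\omega B)^\nu$. These values of $L,\nu$ thus occur with probability at most
$$2^L(2eBT^\alpha/\nu)^\nu\le2^LT^{-(1-2\alpha)\nu}\le2^{-\alpha T}.$$
A union bound over $L$ and $\nu$ proves the claim.

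*Step 3: consecutive pairs within components.* Drop the conditioning on bins. Condition instead on the transcript and on the internal order of every final component. Since these internal orders imply the transcript, the sorted keys of the components are independent families of uniform order statistics. In particular, the full order is a uniform interleaving of the components.

Let $\mathcal E$ be the forest of compared pairs that are consecutive within their component. For $e\in\mathcal E$, let $n_e\le m+1$ be the size of that component, and put $\mu=\sum_{e\in\mathcal E}n_e/N$.

A given spacing of $n$ uniform keys exceeds $\omega$ with probability $(1-\omega)^n$. Except with probability $N\exp(-T^{\alpha/2})$, all edges of $\mathcal E$ with $n_e\ge T^{1-\alpha/2}$ are thus tight, and then
$$\mu\le\big(\nu(m+1)+T^{2-\alpha/2}\big)/N.$$
By (5) and (6), $(1-2\alpha)\nu\log_2T+m\le(1+2\alpha)T$. The AM–GM inequality gives
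$$\nu(m+1)\le\frac{((1+2\alpha)T+1)^2}{4(1-2\alpha)\log_2T}.$$
For small enough $\alpha$, outside the exceptional events above,
$$\mu\le\mu^*:=(1+\eta/2)\,T/(8\log_2T).$$

*Step 4: interleaving.* Keep the conditioning of Step 3, which determines $\mu$. Every pair counted by $K$ belongs to $\mathcal E$. Take $j$ edges of $\mathcal E$, of which $j_C$ lie in component $C$. Contracting them and counting interleavings shows that all are consecutive in the full order with probability
$$\frac{\prod_C(|C|)_{j_C}}{(N)_j}\le\prod_e\frac{n_e}{N-j},$$
where the last product runs over the $j$ edges. The conditional expectation of $(K)_j$ is therefore at most $(\mu N/(N-j))^j$. If $\mu\le\mu^*$, Markov's inequality with $j=\lfloor\sqrt T\rfloor$ bounds the conditional probability of $K>K^*$ by
$$\left(\frac{\mu^*N}{(N-j)(K^*-j)}\right)^j=e^{-\Omega(\sqrt T)}.$$
Adding the exceptional probabilities proves the proposition. ∎

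### 7.2. Counting informative pairs

Fix $\eta>0$ and an interval $I=[b,b']\subseteq J$ with $b'\le(1+\eta)b$, and put $D=\lceil(1+\eta)\ell/b\rceil$. The estimates in this subsection are uniform over learners and over $\beta\in I$.

Untouched items are exchangeable, so we may assume that the learner uses only items $1,\dots,N$, where $N=2T$. Their relative order $\pi$ is uniform and independent of the gaps $G_0,\dots,G_N$ of their center ranks. For $i\in[N-1]$, call the $i$th consecutive pair of $\pi$ a *slot*, and call it *short* if $G_i\le D$. In the *truncated model*, short slots keep their error probabilities and all other comparisons are exact.

**Lemma 7.** *The runs in the original and truncated models can be coupled to agree w.h.p.*

*Proof.* We bound the suppressed error probabilities along the truncated run.

A pair that is not a slot spans two successive gaps. By (1), except with probability $N(N\log^2M/M)^2=o(1)$, every such pair has distance above $\log^2M$. On that event, these pairs contribute $o(1)$ in total.

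Next, condition on $\pi$, the set of short slots, their gaps, and all coins and noise of the truncated run. This determines the run. After subtracting $D$ from the gap of each remaining slot, the remaining gaps (including $G_0$ and $G_N$) form a uniform composition of an integer at least $M/2+1$ into at most $N+1$ parts. By (1), each takes any given value with probability at most $2N/M$. The expected contribution of slots that are not short is thus at most
$$T\,\frac{2N}M\sum_{d>D}q_d=O\Big(\frac{\log M}{\ell}\,D\,(\log M)^{-1-\eta}\Big)=o(1).\qquad∎$$

A *hit* is the first comparison of a particular short slot. Let $Z$ be the number of hits in the truncated model.

We may represent this model as follows. All answers are exact, and at each hit the learner is told that a hit has occurred, together with the number $u_{G_i}(\beta)$. From this information it simulates the errors with its own coins. We use this representation from now on.

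**Lemma 8.** *For $j=1,2$, we have $\mathbb P(Z\ge j)\le\mathbb P\big(\mathrm{Poi}((1+\eta)^3\tau/\beta)\ge j\big)+o(1)$.*

*Proof.* Fix $\beta$ and the coins. Up to and including the second hit, the queries are those of one of at most $1+TD$ deterministic exact-comparison algorithms. These are obtained by hard-wiring the time and gap of the first hit, if there is one. By Proposition 6 and a union bound, w.h.p. at most $K^*$ distinct slots are compared during this period.

Let $H_1,H_2,\dots$ be the gaps of the slots in order of first comparison, followed by those of the uncompared slots in their natural order. Given $\pi$, the identity of each next slot is a function of the preceding $H_i$. By exchangeability, $(H_i)$ has the law of $(G_1,\dots,G_{N-1})$.

By (1) and the method of moments, the number of $i\le K^*$ with $H_i\le D$ is asymptotically Poisson. Since $\log_2T\sim\frac12\log_2M$, its limiting mean is
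$$\lim K^*ND/M=(1+\eta)^2\tau/b\le(1+\eta)^3\tau/\beta .$$
Except with probability $o(1)$, the event $Z\ge j$ forces this number to be at least $j$. ∎

### 7.3. Optimality

**Theorem 9.** *Assume (2), and consider any sequence of learners with budget $T$.*

1. *For each fixed $\beta\in(0,\infty)$, the total variation distance between $\mathbb P_\beta$ and $\mathbb P_\infty$ is at most $1-e^{-\tau/\beta}+o(1)$.*
2. *If $\epsilon=\epsilon_M\to0$, then*
$$\int_J\Big(\mathbb P_\beta(|\hat\beta-\beta|\le\epsilon)-S(\tau/\beta)\Big)_+d\beta\to0 .$$

*Proof.* If $Z=0$, the truncated run is the noiseless run. The first claim follows from Lemmas 7 and 8 by letting $\eta\to0$.

For the second, it suffices to show in the truncated model that
$$\int_I\mathbb P_\beta(Z\le1,\ |\hat\beta-\beta|\le\epsilon)\,d\beta\to0. \tag{7}$$
Indeed, we can then cover $J$ by finitely many intervals $I$, apply Lemmas 7 and 8 on each, and let $\eta\to0$.

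Condition on the coins, on $\pi$ and on the set of short slots. Their law does not depend on $\beta\in I$, and they determine the run up to the first hit. If there is no hit, the output is constant and the integral is at most $2\epsilon$. Otherwise the first hit occurs at a determined slot $i$. On the event $Z=1$, the output is $g(u_{G_i}(\beta))$ for a measurable function $g$ that does not depend on $\beta$.

Given also the other short gaps, the number of gap configurations with $G_i=d$ has the form $\binom{A-d}{n}$ with $A\ge M/2$ and $n\le N$. This varies by a factor $1+O(ND/M)$ over $d\in[D]$. Hence $G_i=d$ has conditional probability at most $2/D$, and the conditional integral is at most
$$\frac2D\sum_{d\le D}\mathrm{Leb}\{\beta\in I:|g(u_d(\beta))-\beta|\le\epsilon\}. \tag{8}$$

Fix $\theta>0$. The terms with $d<\theta D$ contribute $O(\theta)$. In the others, substitute $u=u_d(\beta)$. For large $M$, Lemma 1 gives
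$$u_d'\ge\theta D/2,\qquad 0\le u\le2\beta_1D,\qquad|u-\beta d|\le2\log D.$$
Success therefore requires $g(u)\ge\beta_0/2$ and $|g(u)d-u|\le\epsilon D+2\log D$. For each $u$, only $O(\epsilon D+\log D)$ integers $d$ satisfy this. Thus (8) is
$$O\Big(\theta+\frac{\epsilon+(\log D)/D}{\theta}\Big),$$
uniformly in $g$. Letting $M\to\infty$ and then $\theta\to0$ proves (7). ∎

**Corollary 10.** *Fix $\delta\in(0,1)$, let $\lambda_\delta>0$ solve $(1+\lambda)e^{-\lambda}=\delta$, and put $U=\sqrt{2M\log_2M/\log\log M}$.*

1. *For fixed $\beta$, the least budget for DET is $(1+o(1))\,U\sqrt{\beta\log(1/\delta)}$.*
2. *If $M^{-1/4}\log M\le\epsilon=o(1)$, the least budget for SPR is $(1+o(1))\,U\sqrt{\beta_1\lambda_\delta}$.*
3. *If $\delta<1/2$ and $0<\epsilon<(\beta_1-\beta_0)/2$ is fixed, the least budget for SPR is $\Theta(U)$.*

*Proof.* Condition (2) says that $T\sim U\sqrt\tau$. The first claim follows from Theorems 3 and 9.

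For the second, if $\tau>\beta_1\lambda_\delta$, then Theorem 5 solves SPR for large $M$. If $\tau<\beta_1\lambda_\delta$, then $S(\tau/\beta)<1-\delta$ on a subinterval of $J$, and Theorem 9 rules out a solution.

For the third, a successful learner needs total variation distance at least $1-2\delta$ between $\mathbb P_{\beta_0}$ and $\mathbb P_{\beta_1}$. By Theorem 9 and the triangle inequality, this distance is at most $2\tau/\beta_0+o(1)$. The upper bound is again Theorem 5. ∎

**Remark 11.** Adaptivity is essential. Under a random center, a pair fixed in advance errs with probability at most $2\sum_dq_d/(M-1)=O(1/M)$. A non-adaptive learner therefore needs $\Omega(M)$ comparisons even for DET.

## 8. Conclusion and future work

For $\phi$ bounded away from $0$ and $1$, the spread of a Mallows model can be learned from roughly $\sqrt M$ comparisons. The transition is abrupt. With $o(U)$ comparisons, the population cannot be told apart from a unanimous one. With a sufficiently large multiple of $U$, the spread is known to accuracy $M^{-1/4}\log M$ with any prescribed confidence.

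These results are asymptotic. Their error terms decay with $\log\log M$, so the constants should not be read as predictions for small catalogues. We have not treated confidence levels or spreads that vary with $M$, or budgets that hold only in expectation.

## Appendix: Proof of Proposition 4

Fix a small $\theta>0$, on which constants may depend. Let $\mathcal P$ consist of the pairs in $[X]^2$ whose entries are at least $\theta X$ and differ by at least $\theta X$. For large $X$, it omits at most $5\theta X^2$ pairs. We construct a decoder that, for every $\beta$, fails on only $O(X^{3/2})$ members of $\mathcal P$. Letting $\theta\to0$ sufficiently slowly then proves the proposition.

For distinct $p=(d_1,d_2)$ and $p'=(e_1,e_2)$ in $\mathcal P$, define the *contact set*
$$C(p,p')=\{(\beta,\beta')\in J^2:\ |u_{d_i}(\beta)-u_{e_i}(\beta')|\le X^{-10}\text{ for }i=1,2\}.$$
We count contact sets by their indices $(p,p')$. By Lemma 1, at a contact,
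$$F_{d_i}(\beta)-F_{e_i}(\beta')=O(X^{-10}),\qquad i=1,2. \tag{9}$$
Put $\gamma=\chi(\beta)-\chi(\beta')$, $x_i=\beta(d_i-a(\beta))$ and $y_i=\beta'(e_i-a(\beta'))$.

The derivatives $\partial_dF\asymp1$, $\partial_\beta F\asymp X$ and $\chi'\asymp1$ are all positive. Since $e_i\ne d_i$ for some $i$, (9) forces $|\gamma|\asymp|\beta-\beta'|\gtrsim1/X$. Consequently both differences $e_i-d_i$ are nonzero and have the sign of $\gamma$. The mean value theorem for $x-\log x$ then gives
$$y_i-x_i=\gamma\,(1+O(1/X)). \tag{10}$$
These consequences of (9) also hold for $\beta,\beta'\in J^+=[\beta_0/2,2\beta_1]$.

**Claim A.** *Only $O(X^3)$ contact sets are nonempty.*

By (10), $\beta'e_i=\beta d_i+O(1)$, and so $e_2=e_1d_2/d_1+O(1)$.

**Claim B.** *Each contact set has diameter $O(X^{-9})$.*

Fix a nonempty contact set. Define $b(\beta)\in J^+$ by $F_{e_1}(b)=F_{d_1}(\beta)$, on the interval of $\beta\in J$ where this is solvable. On that interval $db/d\beta=O(1)$. Put
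$$\Phi(\beta)=F_{e_2}(b(\beta))-F_{d_2}(\beta).$$
At a contact, $b(\beta)$ is defined, $b(\beta)=\beta'+O(X^{-11})$, and $|\Phi(\beta)|\le h$ for some common $h=O(X^{-10})$.

Wherever $|\Phi|\le h$, equations (9) and (10) apply to $(\beta,b(\beta))$. Using $w(b)-w(\beta)=O(|\gamma|)$ and Lemma 1, we get
$$A_i:=\frac{F_{d_i}'(\beta)}{F_{e_i}'(b)}=\frac b\beta\cdot\frac{x_i-w(\beta)/x_i}{y_i-w(b)/y_i}=\frac b\beta\Big(1-\frac\gamma{x_i}+O\big(|\gamma|X^{-2}\big)\Big).$$
Now $\Phi'=F_{e_2}'(b)(A_1-A_2)$ and $|x_1-x_2|\asymp X$. Thus, wherever $|\Phi|\le h$, the derivative $\Phi'$ has the fixed sign of $(e_1-d_1)(d_1-d_2)$ and satisfies $|\Phi'|\asymp|\gamma|\gtrsim1/X$.

So $\Phi$ cannot re-enter $[-h,h]$ after leaving it, and $\{|\Phi|\le h\}$ is an interval of length $O(X^{-9})$. This bounds the range of $\beta$, and hence also that of $\beta'$.

**Claim C.** *A square of side at most $X^{-8}$ meets $O(1)$ contact sets.*

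Choose a contact $(\beta,\beta')$ in the square. For real $d\in[\theta X,X]$, let $\Gamma(d)\asymp X$ solve $F_{\Gamma(d)}(\beta')=F_d(\beta)$. In the affine coordinates $x,y$ used above, this curve is $y-\log y=x-\log x+\gamma$. Along it, $y-x=\gamma(1+O(1/X))$, and implicit differentiation gives
$$y_x=\frac{1-1/x}{1-1/y}=1+O(|\gamma|X^{-2}),$$
$$y_{xx}=y_x\Big(\frac1{x(x-1)}-\frac{y_x}{y(y-1)}\Big)=\frac{2\gamma}{x^3}(1+O(1/X)).$$
Hence $X^{-4}\lesssim|\Gamma''|\lesssim X^{-3}$.

For any contact set meeting the square, its two integer points $(d_i,e_i)$ satisfy $|e_i-\Gamma(d_i)|=O(X^{-7})$. Take three integer points $(s_j,t_j)$ this close to the curve, with $s_1<s_2<s_3$. By the mean value theorem for divided differences, the integer
$$(s_3-s_2)t_1-(s_3-s_1)t_2+(s_2-s_1)t_3$$
equals
$$\tfrac12\Gamma''(\xi)(s_2-s_1)(s_3-s_2)(s_3-s_1)+O(X^{-6})$$
for some $\xi$. The lower bound on $|\Gamma''|$ shows that this integer is nonzero. The upper bound then gives $s_3-s_1\gtrsim X$. There are therefore only $O(1)$ such points, which proves the claim.

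**The decoder.** Divide $J$ into equal cells of length between $X^{-8}/2$ and $X^{-8}$. Call a cell $Q$ *heavy* if $Q\times J$ meets more than $X^{3/2}$ contact sets. By Claim B, each contact set is counted for at most two cells. By Claim A, there are thus $O(X^{3/2})$ heavy cells.

On input $(z_1,z_2)$, call $(p',\beta')\in\mathcal P\times J$ a *candidate* if $|z_i-u_{e_i}(\beta')|\le\epsilon/2$ for $i=1,2$. The decoder returns $\beta'$ from a candidate, choosing one in a heavy cell whenever possible. If there is no candidate, it returns $\beta_0$.

Fix $\beta$ and $p\in\mathcal P$, and suppose that the input satisfies the hypothesis of the proposition. Then $(p,\beta)$ is a candidate. Let $(p',\beta')$ be the chosen one. If $p'=p$, then $|\beta'-\beta|\le\epsilon$, since $u_{d_1}'\ge1$. Otherwise $(\beta,\beta')\in C(p,p')$, and there are two cases.

- If the cell of $\beta$ is not heavy, this is possible for at most $X^{3/2}$ pairs $p$.
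- If the cell of $\beta$ is heavy, then so is the cell of $\beta'$. The contact therefore lies in one of $O(X^{3/2})$ squares determined by $\beta$. By Claim C, this is possible for only $O(X^{3/2})$ pairs $p$. ∎
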